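\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Optimal estimation of volumes in $n$ dimensions\\ from the largest extents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The volume of a star-shaped body in $n$ dimensions is proportional to the $n$th moment of its extent in a random direction. Arun and Venkatapathi showed that, for a given continuous and positive extent density, the sample moment reaches relative root-mean-square error $\eps$ with $\mathcal{O}(n/\eps^2)$ extents. We show that under the same assumptions $(1+o(1))(1/\eps-1)\,n/p_*$ extents suffice as $n\to\infty$, where $p_*$ is the normalized density at the largest extent. The estimator uses two order statistics and needs no knowledge of the body. No algorithm has a better constant, even if it chooses its directions adaptively. We also determine the optimal number of extents up to constant factors, jointly in $n$ and $\eps$, for densities that vanish or diverge like a power at the largest extent. For smooth tails on which the sample moment needs order $n^\alpha$ extents, with $\alpha>2$, order $n^{2+\eta}$ suffice for every $\eta>0$.
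\end{abstract}

\section{Introduction}

Quadrature for the volume of a body becomes too expensive as the dimension $n$ grows, and randomized methods take its place. For convex bodies, Markov chain methods now reach relative error $\eps$ with $\widetilde{\mathcal{O}}(n^3/\eps^2)$ membership queries \cite{CV,LPST}. Their extensions to non-convex bodies need other geometric structure, such as a large kernel \cite{CDV} or, for sampling, isoperimetry and controlled volume growth \cite{VW}. A different approach measures the extent $R$ of the body in random directions and averages $R^n$ \cite{FC}. It requires neither convexity nor a smooth boundary.

Arun and Venkatapathi \cite{AV} analyzed this approach under the name $n$-sphere Monte Carlo (NSMC). They consider extent densities that are continuous and positive on an interval. Using only upper and lower bounds on the density, they prove that the relative variance of $R^n$ is $\mathcal{O}(n)$, so that $\mathcal{O}(n/\eps^2)$ samples suffice \cite[Theorem 4.2 and Proposition 4.3]{AV}. For densities with a thin tail of large extents they suggest importance sampling of the directions. The general theory of normalizing constants \cite{CD,BS} also applies here. Its recent form, due to Block and Shetty \cite{BS}, is tight in terms of a coverage profile, and again gives order $n/\eps^2$ for these densities. We know of no better bound for this problem.

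We replace the average by an estimator built from the largest extents. For every density that is continuous and positive at the largest extent, the limiting number of samples per dimension falls from $1/(2p_*\eps^2)$ to $(1/\eps-1)/p_*$ (Theorem~\ref{th:sharp}). This constant is optimal among all adaptive algorithms (Theorem~\ref{th:sharplower}). Theorem~\ref{th:all} gives the optimal order for all $n$ and all small $\eps$, for every power tail and every degree of smoothness. It shows that some regularity of the density is necessary: under upper and lower bounds alone, $n/\eps^2$ cannot be improved. For thin smooth tails it lowers the exponent of $n$. All our algorithms use independent uniform directions, so adaptive importance sampling cannot improve these orders without further assumptions on the body. As in \cite{AV}, the parameters of the density do not depend on $n$. We make no claim about families such as cubes, whose tail exponent grows with $n$.

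Several ingredients come from statistics. Estimation of the endpoint of a distribution, with its three regimes of tail exponent below, at and above $2$, is classical \cite{Woodroofe,IH,Hall,HVK}, and we do not claim the endpoint rates as new. The correction factor in our first estimator is of Pitman's type \cite{Pitman}. Fitting a model to the largest Monte Carlo weights is the idea of Pareto smoothing \cite{PSIS}. Baldin and Rei\ss{} \cite{BR} use extreme sample points to beat the Monte Carlo rate for convex volumes in fixed dimension. Our contribution is the optimal cost of the volume as the dimension grows, including lower bounds that hold for arbitrary queries to the body.

\section{Frequently used terms and symbols}

\begin{description}
\item[body] A set $\{r\hat s:\hat s\in S^{n-1},\ 0\le r\le S(\hat s)\}$ of positive volume $V$, where $n\ge2$ and the \emph{extent function} $S$ is bounded and Borel. The volume of the unit ball is $v_n$.
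\item[extent law] The law of $R=S(\hat s)$ for uniform $\hat s$. Its right endpoint $b$ is the \emph{largest extent}. We put $X=\log R$ and $\theta=\log b$.
\item[depth] The variable $Y=\theta-X\ge0$. Its distribution function is $G$, and $J=\E e^{-nY}$.
\item[algorithm] A randomized procedure that evaluates $S$ in at most $N$ directions and returns a number $\widehat V$. Each direction may depend on the earlier answers.
\item[error] The relative root-mean-square error $\{\E(\widehat V/V-1)^2\}^{1/2}$.
\item[$\F(\alpha,\beta,A)$] For $\alpha>0$, $\beta\ge0$ and $A\ge\max(2\alpha,2/\alpha)$, the class of extent laws whose depth has a density $y^{\alpha-1}g(y)$ on $[0,1/A]$, where
\begin{equation}\label{eq:class}
\frac1A\le g(y)\le A,\qquad \Big|g(y)-\sum_{0\le j<\beta}a_jy^j\Big|\le Ay^\beta
\end{equation}
for some coefficients $|a_j|\le A$. The largest extent and the rest of the law are arbitrary. We call $\alpha$ the \emph{tail exponent}. For $\beta=0$ the second condition follows from the first. For $\beta>0$ we have $a_0\ge1/A$.
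\item[constants] The letters $c,C$ and the symbols $\mathcal{O},\asymp$ involve positive constants independent of $n$ and $\eps$. In statements about $\F(\alpha,\beta,A)$ they depend only on $\alpha,\beta,A$, as does the meaning of ``small''.
\end{description}

\section{Estimation of volume}

\subsection{Problem statement}

We seek the least number of evaluations of $S$ that gives error at most $\eps$. The extent law, including $b$, is unknown. We assume either that it lies in $\F(\alpha,\beta,A)$, or that the following condition holds as the dimension grows.

\begin{description}
\item[(C)] In dimension $n$ the depth has a density $p_n$ on a fixed interval $[0,y_0]$, and $p_n(y)\to p_*\in(0,\infty)$ as $n\to\infty$ and $y\downarrow0$ jointly.
\end{description}

A fixed extent density $f$ has depth density $be^{-y}f(be^{-y})$. It therefore satisfies (C), with $p_*=bf(b-)$, whenever this one-sided limit is finite and positive. This covers the continuous positive densities of \cite[Section 4.2]{AV}. A density that only lies between two positive constants on $[1/\lambda,1]$, as in \cite[Theorem 4.2]{AV}, belongs to $\F(1,0,A)$ for some $A$.

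\subsection{Solution}

Polar coordinates give
\begin{equation}\label{eq:volume}
V=v_n\E R^n=v_nb^nJ .
\end{equation}
NSMC returns $v_nN^{-1}\sum_iR_i^n$. Only samples of depth about $1/n$ contribute appreciably to this sum, and the fluctuation of their number causes most of its error. We estimate $b^n$ and $J$ separately. Under (C) we have $J\sim p_*/n$, and $p_*$ can be estimated from the far more numerous samples at depths much larger than $1/n$.

\begin{algorithm}[Estimate volume from two order statistics]\label{alg:one}\leavevmode
\begin{enumerate}
\item Measure the extents in $N\ge2$ independent uniform directions. Denote them in decreasing order by $R_{(1)}\ge\dots\ge R_{(N)}$.
\item Set $k=\lfloor\sqrt N\rfloor$ and $D=\log(R_{(1)}/R_{(k+1)})$.
\item Return
\[
\widehat V=v_nR_{(1)}^n\cdot\frac{k}{k+nND}\cdot\frac{k+2nD}{k+nD}.
\]
\end{enumerate}
\end{algorithm}

The first fraction estimates $J$. The second compensates for the gap between $R_{(1)}$ and $b$.

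For a general tail, the optimal number of extents will turn out to have order
\begin{equation}\label{eq:Lambda}
\Lambda(n,\eps)=
\begin{cases}
n^\alpha/\eps^2,&\eps\le n^{-\beta},\\
\eps^{-2-\alpha/\beta}+W(n/\eps),&\eps>n^{-\beta},
\end{cases}
\qquad
W(x)=
\begin{cases}
x^\alpha,&\alpha<2,\\
x^2/\log x,&\alpha=2,\\
x^{2+\frac{\alpha-2}{\beta+1}},&\alpha>2.
\end{cases}
\end{equation}
NSMC attains the first case. In the second case $\beta>0$, and we put $m=\lceil\beta\rceil-1$. Distinct powers are linearly independent, so we can fix smooth functions $\varphi_{-1},\dots,\varphi_m$, supported in $(1,2)$, with
\begin{equation}\label{eq:dual}
\int\varphi_j(u)u^{\alpha-1+i}\,du=\one_{\{i=j\}},\qquad -1\le i,j\le m .
\end{equation}

\begin{algorithm}[Estimate volume for a general tail, $\eps>n^{-\beta}$]\label{alg:two}
Use three independent batches, each of $N=\lceil\Lambda(n,\eps)\rceil$ uniform directions. Put $\delta=\eps/n$.
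\begin{enumerate}
\item Let $M$ be the largest value of $X$ in the first batch. If $\alpha<2$, set $\hat\theta=M$ and go to step 3.
\item Put $H=\delta^{1/(\beta+1)}$. If $\alpha>2$, let $\mathcal H=\{H\}$. If $\alpha=2$, let $\mathcal H$ consist of those numbers $H,H/2,H/4,\dots$ that are at least $\sqrt{\delta H}$. Put $h_0=\min\mathcal H$ and $L=\lfloor h_0/(\delta\log(1/\delta))\rfloor$. From the second batch form
\[
T(t)=-\frac1N\sum_{i=1}^N\sum_{h\in\mathcal H}\frac1h\,\varphi_{-1}\Big(\frac{t-X_i}{h}\Big).
\]
Let $\hat\theta$ be the first of $M,M+\delta,\dots,M+L\delta$ at which $T\ge0$, or the last of these points if there is none.
\item Put $h=\eps^{1/\beta}$ and
\[
K(z)=\sum_{j=0}^m\Gamma(\alpha+j)(nh)^{-\alpha-j}\varphi_j(z/h).
\]
Let $\widehat J$ be the mean of $K(\hat\theta-X_i)$ over the third batch, clipped to $[0,C_0n^{-\alpha}]$, with $C_0$ from Lemma~\ref{le:moments}. Return $\widehat V=v_ne^{n\hat\theta}\widehat J$.
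\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:two} uses the parameters of the class. Appendix~\ref{app} shows that knowledge of $\alpha$ can be dropped at the cost of logarithmic factors.

\section{Analysis}

Dilating the body by a factor $a$ multiplies the volume and both estimates by $a^n$. Their errors therefore depend only on the law of the depth.

\subsection{Scaling of relative error with dimension}

\begin{lemma}\label{le:moments}
\textup{(i)} Under \textup{(C)}, $n\E[e^{-nY};Y\ge t/n]\to p_*e^{-t}$ uniformly for bounded $t\ge0$. In particular $nJ\to p_*$. Also $n\E e^{-2nY}\to p_*/2$.

\textup{(ii)} On $\F(\alpha,\beta,A)$ we have $cn^{-\alpha}\le J\le C_0n^{-\alpha}$ and
\begin{equation}\label{eq:J}
J=\sum_{0\le j<\beta}a_j\Gamma(\alpha+j)n^{-\alpha-j}+\mathcal{O}(n^{-\alpha-\beta}).
\end{equation}
\end{lemma}

\begin{proof}
For fixed $y_1\le y_0$ and large $n$, the first quantity in (i) equals $\int_t^{ny_1}e^{-u}p_n(u/n)\,du+\mathcal{O}(ne^{-ny_1})$. Let $n\to\infty$ and then $y_1\downarrow0$. The second moment is treated in the same way. For (ii), insert \eqref{eq:class} in $J=\int_0^{1/A}e^{-ny}y^{\alpha-1}g(y)\,dy+\mathcal{O}(e^{-n/A})$ and substitute $u=ny$.
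\end{proof}

The squared error of NSMC is $(\E e^{-2nY}/J^2-1)/N$. It is thus $\mathcal{O}(n^\alpha/N)$ on $\F(\alpha,\beta,A)$, and of exactly this order for large $n$. Under (C), if $p_*N/n\to\tau$, the error of NSMC tends to $1/\sqrt{2\tau}$. Algorithm~\ref{alg:one} does better for every $\tau$.

\begin{theorem}\label{th:sharp}
Assume \textup{(C)}, and let $p_*N/n\to\tau\in(0,\infty)$ as $n\to\infty$. Then the error of Algorithm~\ref{alg:one} tends to $1/(1+\tau)$. Consequently, any fixed error $\eps\in(0,1)$ is reached with
\[
N=(1+o(1))\Big(\frac1\eps-1\Big)\frac n{p_*}
\]
extents.
\end{theorem}

\begin{proof}
Let $Y_{(1)}\le\dots\le Y_{(N)}$ be the ordered depths, so that $D=Y_{(k+1)}-Y_{(1)}$ and
\begin{equation}\label{eq:ratio}
\frac{\widehat V}V=e^{-nY_{(1)}}\cdot\frac1{J+nJ\cdot ND/k}\cdot\frac{1+2nD/k}{1+nD/k}.
\end{equation}
Let $\mathcal E$ be the event $Y_{(k+1)}\le N^{-1/4}$. The number of depths at most $N^{-1/4}$ is binomial with mean $(1+o(1))p_*N^{3/4}$. Chernoff's bound gives $\Prob(\mathcal E^c)\le\exp(-cN^{3/4})$. Since always $\widehat V/V\le2/J=\mathcal{O}(n)$, the event $\mathcal E^c$ contributes $o(1)$ to $\E(\widehat V/V)^2$.

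Write $Y_{(i)}=G^{-1}(U_{(i)})$ with uniform order statistics $U_{(i)}$, and put $B=U_{(k+1)}-U_{(1)}$. By (C), on $\mathcal E$,
\[
p_*Y_{(1)}=(1+o(1))U_{(1)},\qquad p_*D=(1+o(1))B,
\]
with deterministic bounds on the $o(1)$ terms. The variable $B$ has the beta$(k,N+1-k)$ law. Hence $NB/k\to1$ in probability, and
\[
\E B^{-4}=\frac{N(N-1)(N-2)(N-3)}{(k-1)(k-2)(k-3)(k-4)}=\mathcal{O}\big((N/k)^4\big).
\]
On $\mathcal E$ and for large $n$, \eqref{eq:ratio} is at most $3k/(NB)$. It follows that $(\widehat V/V)^2$ is uniformly integrable.

Now $nY_{(1)}$ converges in law to an exponential variable $Z$ of rate $\tau$. The second factor of \eqref{eq:ratio} tends to $1$ in probability. Since $nD/k\to1/\tau$, the third tends to $a=(\tau+2)/(\tau+1)$. The squared error therefore tends to
\begin{equation}\label{eq:quadratic}
\E(ae^{-Z}-1)^2=\frac{a^2\tau}{\tau+2}-\frac{2a\tau}{\tau+1}+1=\frac1{(1+\tau)^2}.\qedhere
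\end{equation}
\end{proof}

Note that this value of $a$ minimizes the quadratic in \eqref{eq:quadratic}.

\subsection{Optimality among adaptive algorithms}

An algorithm might hope to gain by searching near directions of large extent. The next lemma rules this out when only the extent law is constrained. We may assume that no direction is queried twice. In the \emph{ideal run} of an algorithm for a law $P$, its queries are answered by independent draws from $P$. The output is then a randomized function of $N$ independent extents, and this function does not depend on $P$.

\begin{lemma}\label{le:adaptive}
The error of the ideal run for $P$ is at most the supremum of the errors of the algorithm over bodies whose extent law is exactly $P$. If the support of $P$ is an interval, it is enough to consider continuous extent functions.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1/2)$ and put $\kappa=\eta/N$. The directions of the ideal run are distinct. So for some $d\in(0,1)$ their mutual distances exceed $d$ with probability at least $1-\eta$. Cover the sphere, up to a null set, by finitely many disjoint open cells of diameter at most $d$.

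On each cell consider the geodesic distance to its complement. Its gradient has length $1$ almost everywhere in the cell, so its level sets there are null. Compose this distance with its own distribution function on the cell, and extend by zero outside the cells. This gives a continuous $w:S^{n-1}\to[0,1]$ that is uniformly distributed on every cell. Apply one uniformly random rotation to the cells and to $w$.

Independently for each cell, draw $\xi$ uniformly from $(0,\kappa)$ and cut $[0,1]$ at $\xi,\xi+\kappa,\xi+2\kappa,\dots$. On each piece let $\Phi_\xi$ be the symmetric tent of height $1$ that vanishes at the ends. Then $\Phi_\xi$ is continuous, vanishes at $0$, and preserves the uniform law. Moreover, for fixed $x\in[\kappa,1-\kappa]$ the value $\Phi_\xi(x)$ is uniform, because $x$ has a uniform position in a piece of full length.

Let $Q$ be the quantile function of $P$. Set $S=Q\circ\Phi_\xi\circ w$ on each cell, and $S=Q(0)$ elsewhere. Every realization of $S$ has extent law $P$. It is continuous if $Q$ is, which is the case when the support is an interval.

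Condition on the rotation. As long as the queries lie in distinct cells and have $w\in[\kappa,1-\kappa]$, each answer is a fresh draw from $P$. The ideal run, which is independent of the rotation, violates this condition with probability at most $\eta+2N\kappa=3\eta$. The ideal run and the run on $S$ can thus be coupled to agree with probability at least $1-3\eta$. Apply this to the bounded loss $\min\{(\widehat V/V-1)^2,B\}$, let $\eta\to0$, and then let $B\to\infty$.
\end{proof}

For a single known law, the volume can be returned without any query. The appropriate lower bound is therefore a local one, over laws that differ by a mass of order $1/n$.

\begin{theorem}\label{th:sharplower}
Fix an extent law $P$ satisfying \textup{(C)}, and let $P_{n,t}$ be $P$ conditioned on $R\le be^{-t/n}$. Consider any sequence of algorithms with $p_*N/n\to\tau\in(0,\infty)$. Let $e_n(\ell)$ be the supremum of the error over $0\le t\le\ell$ and all bodies with extent law $P_{n,t}$. Then
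\[
\lim_{\ell\to\infty}\liminf_{n\to\infty}e_n(\ell)\ge\frac1{1+\tau}.
\]
For Algorithm~\ref{alg:one}, $e_n(\ell)\to1/(1+\tau)$ for every $\ell$.
\end{theorem}

\begin{proof}
For every bounded sequence $t_n$, the laws $P_{n,t_n}$ satisfy (C) with the same $p_*$. So the last assertion follows from Theorem~\ref{th:sharp}.

For the lower bound, Lemma~\ref{le:adaptive} allows us to assume independent samples. Measure all depths from $b$, and put $Z=nY_{(1)}$. The likelihood ratio of the sample under $P_{n,t}$ with respect to $P$ is $q_n(t)\one_{\{Z\ge t\}}$, where $q_n(t)=(1-G(t/n))^{-N}$. Let $V_t$ be the volume for $P_{n,t}$. Integrating the squared error over $t\in[0,\ell]$ gives
\[
\ell\,e_n(\ell)^2\ge\E_P\Big[\one_{\{Z\le\ell\}}\min_x\int_0^Z\Big(x\frac{V_0}{V_t}-1\Big)^2q_n(t)\,dt\Big].
\]
The minimum is attained in $[0,1]$ because $V_t\le V_0$. Uniformly on $[0,\ell]$ we have $q_n(t)\to e^{\tau t}$, and $V_0/V_t\to e^t$ by Lemma~\ref{le:moments}. The law of $Z$ tends to the exponential law of rate $\tau$. Substituting $u=z-t$ and $a=xe^z$, we obtain
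\[
\liminf_{n\to\infty}e_n(\ell)^2\ge\frac1\ell\int_0^\ell\Big\{\min_a\int_0^z(ae^{-u}-1)^2\tau e^{-\tau u}\,du\Big\}dz .
\]
As $z\to\infty$, the quadratic in $a$ converges to the one in \eqref{eq:quadratic}, so its minimum tends to $(1+\tau)^{-2}$. Let $\ell\to\infty$.
\end{proof}

\subsection{Scaling for general tails}

Throughout this subsection the extent law lies in $\F(\alpha,\beta,A)$. The first two lemmas analyze Algorithm~\ref{alg:two}, and the third supplies the lower bound.

\begin{lemma}\label{le:kernel}
Let $\beta>0$, $0<h\le1/(3A)$, $|d|\le h/2$ and $-1\le j\le m$. Put $a_{-1}=0$. Then $\E\varphi_j((Y+d)/h)^2\le Ch^\alpha$, and
\[
h^{-\alpha}\,\E\varphi_j\Big(\frac{Y+d}h\Big)=a_jh^j-(\alpha-1)a_0\frac dh\one_{\{j=-1\}}+\mathcal{O}\Big(\frac{d^2}{h^2}+|d|+h^\beta\Big).
\]
\end{lemma}

\begin{proof}
Only depths in $[h/2,5h/2]$ contribute, which gives the first claim. By \eqref{eq:class}, the left side of the second equals
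\[
\sum_{i=0}^ma_ih^i\int\varphi_j(u)(u-d/h)^{\alpha-1+i}\,du+\mathcal{O}(h^\beta).
\]
Expand in $d/h$, to first order for $i=0$ and to order zero for $i\ge1$, and use \eqref{eq:dual}.
\end{proof}

\begin{lemma}\label{le:endpoint}
For small $\eps>n^{-\beta}$, Algorithm~\ref{alg:two} satisfies $\E(e^{n(\hat\theta-\theta)}-1)^2\le C\eps^2$.
\end{lemma}

\begin{proof}
We have $N\ge W(1/\delta)$, and
\begin{equation}\label{eq:max}
\Prob(\theta-M>y)\le\exp(-cNy^\alpha),\qquad 0\le y\le1/A .
\end{equation}
If $\alpha<2$, then $\hat\theta=M\le\theta$. Integrating \eqref{eq:max} bounds the expectation by $Cn^2N^{-2/\alpha}+e^{-cN}\le Cn^2\delta^2$, as required.

Let $\alpha\ge2$ and $\Omega=\sum_{h\in\mathcal H}h^{\alpha-2}$. Then $\Omega=H^{\alpha-2}$ for $\alpha>2$, and $\Omega\asymp\log(1/\delta)$ for $\alpha=2$. In both cases
\[
N\Omega\ge c\delta^{-2},\qquad N(L\delta)^\alpha\ge\frac{c\,(h_0/\delta)^2}{\log^{\alpha+1}(1/\delta)},\qquad (h_0/\delta)^2\ge\delta^{-\beta/(\beta+1)} .
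\]
By \eqref{eq:max}, the event $M+L\delta<\theta$ has probability at most $\delta^2$ for small $\delta$. On this event $\hat\theta<\theta$, so it contributes at most $\delta^2$.

Now condition on a value of $M$ with $M\le\theta\le M+L\delta$. Every grid point is $\theta+d$ with $|d|\le L\delta\le h_0/\log(1/\delta)$. Since $h^{\beta+1}\le\delta$ for $h\in\mathcal H$, Lemma~\ref{le:kernel} gives
\[
\E T(\theta+d)=\Omega\Big\{(\alpha-1)a_0d+\mathcal{O}\Big(\frac{|d|}{\log(1/\delta)}+H|d|+\delta\Big)\Big\}.
\]
Hence there is $C_1\ge1$ such that, for $|d|\ge C_1\delta$, this mean has the sign of $d$ and magnitude at least $c\Omega|d|$.

The intervals $(h,2h)$, $h\in\mathcal H$, are disjoint. Thus each of the $N$ terms averaged in $T$ is bounded by $C/h_0$ and has second moment at most $C\Omega$. For $|d|\ge C_1\delta$, Bernstein's inequality yields
\[
\Prob\big(d\,T(\theta+d)\le0\big)\le\exp\Big(-\frac{cN\Omega^2d^2}{\Omega+\Omega|d|/h_0}\Big)\le\exp(-c'd^2/\delta^2).
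\]

Suppose $\hat\theta=\theta+d$ with $|d|\ge(C_1+1)\delta$. If $d<0$, this is not the last grid point, so $T(\theta+d)\ge0$. If $d>0$, it is not the first, so $T(\theta+d-\delta)<0$. Consequently every grid point $\theta+d$ is selected with probability at most $C\exp(-cd^2/\delta^2)$. As $n\delta=\eps\le1$, we have $(e^{nd}-1)^2\le\eps^2(d/\delta)^2e^{2|d|/\delta}$. Summing over the grid, whose spacing is $\delta$, gives $C\eps^2$.
\end{proof}

\begin{lemma}\label{le:pairs}
For small $\eps$ there are pairs of laws in $\F(\alpha,\beta,A)$ whose volumes satisfy $|V_1-V_0|\ge c\eps V_0$ and whose squared Hellinger distance $\rho^2=\int(\sqrt{dP_1}-\sqrt{dP_0})^2$ is bounded as follows.
\begin{enumerate}
\item[\textup{(i)}] One pair has $b=1$ for both laws, and $\rho^2\le C\eps^2h^\alpha$. Here $h=\max(1/n,\eps^{1/\beta})$, read as $1/n$ if $\beta=0$.
\item[\textup{(ii)}] If $\eps>n^{-\beta}$, another pair has $\rho^2\le C/W(n/\eps)$.
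\end{enumerate}
\end{lemma}

\begin{proof}
We specify the distribution functions $G_i$ and densities $q_i$ of $-\log R$ on $[0,1]$. In both pairs $G_0(y)=y^\alpha$. Let $\kappa>0$ be a small constant.

(i) Fix a smooth $\chi$ that equals $1$ on $[0,1/4]$, is nonnegative on $[0,1/2]$, is nonpositive on $[1/2,1]$, vanishes on $[1,\infty)$, and has $\int_0^1\chi(u)u^{\alpha-1}du=0$. Put
\[
q_1(y)=\alpha y^{\alpha-1}\{1+\kappa\eps\chi(y/h)\}.
\]
The corresponding $g$ is constant on $[0,h/4]$. Elsewhere it differs from that constant by $\mathcal{O}(\kappa\eps)=\mathcal{O}(\kappa y^\beta)$, since $\eps\le h^\beta$. So \eqref{eq:class} holds for small $\kappa$. Also $\rho^2\le\int(q_1-q_0)^2/q_0\le C\eps^2h^\alpha$. Finally, with $x=nh\ge1$,
\[
\frac{V_1-V_0}{v_n}=\alpha\kappa\eps h^\alpha\int_0^1(e^{-xu}-e^{-x/2})\chi(u)u^{\alpha-1}du
\ge c\eps h^\alpha\int_0^{1/4}e^{-xu}u^{\alpha-1}du\ge c'\eps n^{-\alpha},
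\]
because the first integrand is nonnegative. Lemma~\ref{le:moments} gives $V_0\asymp v_nn^{-\alpha}$.

(ii) In this part put $\delta=\kappa\eps/n$ and $H=(\eps/n)^{1/(\beta+1)}$. Then $1/n\le H\le1$ and $\delta/H=\kappa H^\beta$. Fix a smooth nonincreasing $\zeta$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Put
\[
G_1(y)=\big(y-\delta\zeta(y/H)\big)_+^\alpha .
\]
The largest extent is now $e^{-\delta}$, and the depth density is $q_1(y+\delta)$. This equals $\alpha y^{\alpha-1}$ for $y\le H/4$. For $H/4\le y\le1/A$ it equals $\alpha y^{\alpha-1}(1+\mathcal{O}(\delta/H))$, and there $\delta/H=\mathcal{O}(\kappa y^\beta)$. So \eqref{eq:class} holds for small $\kappa$.

Both laws give mass $\mathcal{O}(\delta^\alpha)$ to $[0,2\delta]$. On $[2\delta,H]$ we have $q_1/q_0=1+\mathcal{O}(\delta/y)$, and beyond $H$ the densities agree. Hence
\[
\rho^2\le C\delta^\alpha+C\delta^2\int_{2\delta}^Hy^{\alpha-3}dy\le C'/W(n/\eps).
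\]
For the volumes, use $V_i=v_n\int_0^\infty ne^{-ny}G_i(y)\,dy$. Everywhere $G_1\le G_0$. On $[1/(4n),1/(2n)]$, which lies in $[2\delta,H/2]$, the difference is $y^\alpha-(y-\delta)^\alpha\ge c\delta n^{1-\alpha}$. Thus $V_0-V_1\ge c\eps v_nn^{-\alpha}$.
\end{proof}

\begin{theorem}\label{th:all}
Let $N^*(n,\eps)$ be the least $N$ for which some algorithm has error at most $\eps$ on every body with extent law in $\F(\alpha,\beta,A)$. There are $c,C,\eps_0>0$, depending only on $\alpha,\beta,A$, such that
\[
c\,\Lambda(n,\eps)\le N^*(n,\eps)\le C\,\Lambda(n,\eps)\qquad\text{for all }n\ge2,\ 0<\eps\le\eps_0 .
\]
The upper bound is attained with independent uniform directions. The lower bound holds already for continuous extent functions.
\end{theorem}

\begin{proof}
The two expressions in \eqref{eq:Lambda} agree up to a constant factor at $\eps=n^{-\beta}$. Hence $\Lambda(n,\eps/2)\asymp\Lambda(n,\eps)$. It is therefore enough to prove the upper bound for error $C\eps$ and the lower bound for error $c\eps$.

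\emph{Upper bound.} If $\eps\le n^{-\beta}$, use NSMC and Lemma~\ref{le:moments}. Otherwise use Algorithm~\ref{alg:two}, whose step 3 has $nh\ge1$ and $Nh^\alpha\ge\eps^{-2}$. Condition on $d=\hat\theta-\theta$. If $|d|\le h/2$, Lemma~\ref{le:kernel} and \eqref{eq:J} give
\[
\E K(Y+d)=J\{1+\mathcal{O}(n|d|+\eps)\},\qquad \E K(Y+d)^2\le CJ^2h^{-\alpha}.
\]
Clipping cannot increase $|\widehat J-J|$, and it ensures $0\le\widehat J/J\le C$. Therefore
\[
\E[(\widehat J/J-1)^2\mid d]\le C\{\eps^2+\min(1,n^2d^2)\}.
\]
This also holds for $|d|>h/2$, since then $n|d|>1/2$. Now
\[
\widehat V/V-1=(e^{nd}-1)\widehat J/J+(\widehat J/J-1),\qquad \min(1,n|d|)\le2|e^{nd}-1| .
\]
By Lemma~\ref{le:endpoint} the error is at most $C\eps$.

\emph{Lower bound.} We use Le Cam's two-point method \cite{Tsybakov}. Take a pair from Lemma~\ref{le:pairs}, with $|V_1-V_0|\ge\mu V_0$ and $\mu=c\eps\le1$. Both supports are intervals. Suppose an algorithm has error at most $\mu/12$ on all continuous extent functions with these laws. By Lemma~\ref{le:adaptive} and Markov's inequality, its ideal run for $P_i$ satisfies $|\widehat V/V_i-1|<\mu/3$ with probability at least $15/16$. These two events are disjoint. So the laws of the two samples have total variation distance at least $7/8$. That distance is at most $\sqrt{N\rho^2}$, whence $N\ge1/(2\rho^2)$. Pair (i) gives the term $n^\alpha/\eps^2$ or $\eps^{-2-\alpha/\beta}$, and pair (ii) gives $W(n/\eps)$.
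\end{proof}

\begin{corollary}\label{co}
For $\alpha=1$,
\[
N^*(n,\eps)\asymp\frac n\eps+\frac{\min(n,\eps^{-1/\beta})}{\eps^2},
\]
where the minimum is read as $n$ if $\beta=0$. In particular, the order $n/\eps^2$ cannot be improved uniformly over densities subject only to upper and lower bounds. If $\beta>0$ and the largest extent is given to the algorithm, then for every $\alpha$ the optimal number of extents has order $\eps^{-2}\min(n,\eps^{-1/\beta})^\alpha$, which is bounded independently of $n$.
\end{corollary}

\begin{proof}
The formula is \eqref{eq:Lambda} for $\alpha=1$. In that case the pair in Lemma~\ref{le:pairs}(i) has extent densities between two positive constants on $[1/e,1]$, which gives the second assertion. If $b$ is given, use NSMC or step 3 of Algorithm~\ref{alg:two} with $\hat\theta=\theta$; that step needs only $Nh^\alpha\ge\eps^{-2}$. Lemma~\ref{le:pairs}(i) gives the matching lower bound.
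\end{proof}

\section{Estimation of other integrals}

\subsection{Problem statement}

We now estimate the integral $I$ of a function $\psi$ over the body, where $|\psi|$ is bounded uniformly in $n$. Define the ray average
\[
\bar\psi(\hat s)=n\int_0^1t^{n-1}\psi(tS(\hat s)\hat s)\,dt,
\]
so that $I=v_n\E[R^n\bar\psi]$. Assume (C). Assume also that $\mu_n(y)=\E[\bar\psi\mid Y=y]$ tends to a limit $\mu\ne0$ as $n\to\infty$ and $y\downarrow0$. For a fixed extent law, this holds for any fixed continuous radial integrand that does not vanish at radius $b$.

\subsection{Solution}

Run Algorithm~\ref{alg:one}. Let $\hat\mu$ be the mean of $\bar\psi$ over the $\lceil\log N\rceil$ directions of largest extent, and return $\widehat I=\hat\mu\widehat V$. This takes $\lceil\log N\rceil$ radial integrations, whereas the method of \cite{AV} takes one for each sample.

\begin{proposition}\label{pr:integral}
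If $p_*N/n\to\tau\in(0,\infty)$, then $\{\E(\widehat I/I-1)^2\}^{1/2}\to1/(1+\tau)$.
\end{proposition}

\begin{proof}
We have $I/V=\E[e^{-nY}\mu_n(Y)]/J\to\mu$, because depths above any fixed $y>0$ have total weight $\mathcal{O}(ne^{-ny})$. Given all the depths, the ray averages are independent and bounded, with means $\mu_n(Y_i)$. On the event $\mathcal E$ in the proof of Theorem~\ref{th:sharp}, the selected depths are at most $N^{-1/4}$. By Chebyshev's inequality, $\hat\mu\to\mu$ in probability. So $\widehat I/I$ is $\widehat V/V$ times a bounded factor that tends to $1$ in probability. The limit law and the uniform integrability in that proof carry over.
\end{proof}

\section{Examples and demonstrations}

We apply the results to the examples of \cite{AV}. The numbers below are limits given by the theorems, not simulations.

\subsection{Densities that are positive at the largest extent}

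For uniform extents on $[0,1]$ we have $p_*=1$. The limiting number of samples per dimension is as follows.
\[
\begin{array}{l|rrrr}
\text{error }\eps&0.2&0.1&0.05&0.01\\\hline
\text{NSMC}&12.5&50&200&5000\\
\text{Algorithm~\ref{alg:one}}&4&9&19&99
\end{array}
\]
For the density $(j+1)r^j$ both rows are divided by $j+1$, and for $12(r-\frac12)^2$ they are divided by $3$. By Proposition~\ref{pr:integral}, the last row also applies to the Gaussian and polynomial integrands of \cite{AV}.

\subsection{Beta extent densities}

The beta$(a,\alpha)$ law has depth density proportional to $e^{-ay}(1-e^{-y})^{\alpha-1}$. It lies in $\F(\alpha,\beta,A)$ for every $\beta$ and a suitable $A$. For $\beta>0$, fixed small $\eps$ and large $n$, the orders are as follows. The last column is optimal over the class.
\[
\begin{array}{l|cc}
\text{extent law}&\text{NSMC}&\text{Algorithm~\ref{alg:two}}\\\hline
\text{arcsine }(\alpha=1/2)&\sqrt n/\eps^2&\sqrt{n/\eps}\\
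\text{uniform }(\alpha=1)&n/\eps^2&n/\eps\\
\text{beta}(2,2)&n^2/\eps^2&n^2/(\eps^2\log(n/\eps))\\
\text{beta}(a,10),\ \beta=7&n^{10}/\eps^2&(n/\eps)^3
\end{array}
\]
For any $\alpha>2$ and $\eta>0$, taking $\beta\ge(\alpha-2)/\eta$ gives $\mathcal{O}((n/\eps)^{2+\eta})$.

\appendix
\section{Unknown tail exponent and a stopping rule}\label{app}

Fix $\beta>0$, $A$ and a compact interval of admissible exponents $\alpha$. Let $\mathcal U$ be the union of the corresponding classes $\F(\alpha,\beta,A)$. Constants may now depend on this interval. Write $F(x)=\Prob(X>x)$, and let $F_N$ be its empirical version. The quantity $\Lambda$ always refers to the exponent of the true law.

\begin{lemma}\label{le:stability}
Let $F$ come from $\F(\alpha,\beta,A)\subset\mathcal U$ and $F'$ from $\mathcal U$, with volumes $V$ and $V'$. Suppose that $\eps$ is small and $\sup_x|\sqrt{F(x)}-\sqrt{F'(x)}|\le r$, where $r^{-2}\ge\Lambda(n,\eps)\log(n/\eps)$. Then $|\log(V'/V)|\le C\eps\log n$.
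\end{lemma}

\begin{proof}
Primes refer to the second law. Put $d=\theta'-\theta$. We first show that
\begin{equation}\label{eq:d}
|d|\le Cr^{2/\alpha}.
\end{equation}
If $d<0$, this follows from $F(\theta')\le r^2$. If $d>0$, then $F'(\theta)\le r^2$, so $d$ is small and $G'(2d)\le C_2r^2$. Take $y=C_3r^{2/\alpha}$ with $C_3$ so large that $\sqrt{G(y)}>(1+\sqrt{C_2})r$. Then $G'(d+y)>C_2r^2$, which forces $d<y$.

Suppose $\eps\le n^{-\beta}$. Then $r\le\eps n^{-\alpha/2}$ and $n|d|\le C$. We use $V=v_n\int ne^{nx}F(x)\,dx$, the bound $|F-F'|\le2r\sqrt F+r^2$, and $F(\theta-y)\le Cy^\alpha$. Both functions vanish above $\theta+|d|$, so $|V'-V|\le Cv_nb^n(rn^{-\alpha/2}+r^2)\le C\eps V$.

Suppose $\eps>n^{-\beta}$. Put $h=\eps^{1/\beta}$ if $\alpha\le2$, and $h=(\eps/n)^{1/(\beta+1)}$ if $\alpha>2$. In both cases $nh\ge1$, $h^\beta\le\eps$ and $r\le h^{\beta+\alpha/2}$. By \eqref{eq:d}, $|d|/h\le Ch^{2\beta/\alpha}$. For $u\in[1,2]$ the hypothesis gives
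\begin{equation}\label{eq:band}
|G'(d+hu)-G(hu)|\le Ch^{\alpha+\beta},
\end{equation}
and in particular $h^{\alpha'-\alpha}\asymp1$. Define a map into $C[1,2]$ by
\[
\Psi(w,a,z)(u)=\sum_{j=0}^mz_j(u+w)^{a+j},
\]
and put $z_j=a_jh^j/(\alpha+j)$ and $z_j'=h^{\alpha'-\alpha}a_j'h^j/(\alpha'+j)$. By \eqref{eq:class} and \eqref{eq:band},
\begin{equation}\label{eq:Psi}
\|\Psi(d/h,\alpha',z')-\Psi(0,\alpha,z)\|_\infty\le Ch^\beta .
\end{equation}
As $h\to0$, the quantities $d/h$ and $z_j,z'_j$ for $j\ge1$ tend to zero uniformly. Evaluating \eqref{eq:Psi} at $u=1$ and $u=2$ shows that $z_0'-z_0$ and $\alpha'-\alpha$ do so too. Both parameter vectors therefore lie near $(0,\alpha,(z_0,0,\dots,0))$. At this point the partial derivatives of $\Psi$ are
\[
\alpha z_0u^{\alpha-1},\quad z_0u^\alpha\log u,\quad u^\alpha,\dots,u^{\alpha+m}.
\]
They are linearly independent, and $(\alpha,z_0)$ ranges over a compact subset of $(0,\infty)^2$. Since $\Psi$ is smooth, it satisfies $\|\Psi(\pi')-\Psi(\pi)\|_\infty\ge c|\pi'-\pi|$ on a neighbourhood of uniform size. Thus
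\[
|d|/h+|\alpha'-\alpha|+|z'-z|\le Ch^\beta .
\]
This gives $n|d|\le C\eps$ if $\alpha>2$. If $\alpha\le2$, the same bound follows from \eqref{eq:d} and $r^{-2}\ge(n/\eps)^\alpha$. Finally, \eqref{eq:J} reads
\[
J'=h^\alpha(nh)^{-\alpha'}\Big\{\sum_{j=0}^mz_j'\,\Gamma(\alpha'+j+1)(nh)^{-j}+\mathcal{O}(n^{-\beta})\Big\},
\]
and likewise without primes. The two braces are of order $1$ and differ by $\mathcal{O}(\eps)$. Hence $|\log(J'/J)|\le C\eps(1+\log(nh))$, and \eqref{eq:volume} completes the proof.
\end{proof}

We obtain a stopping rule by inverting a confidence band, in the manner of \cite{Donoho}. Fix $\gamma\in(0,1/2]$. At sample sizes $N=2,4,8,\dots$, call a law in $\mathcal U$ \emph{compatible} if its function $F'$ satisfies
\[
\sup_x\big|\sqrt{F'(x)}-\sqrt{F_N(x)}\big|\le r_N,\qquad r_N=2\sqrt{N^{-1}\log(8N(2N+1)/\gamma)} .
\]
Stop when the volumes of all compatible laws lie within a factor $1+\eps$ of each other, and return their infimum (or zero if there are none). We bound only the number of extents that this rule uses, not its arithmetic cost.

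\begin{proposition}
For small $\eps$ and any extent law in $\mathcal U$, the following holds with probability at least $1-\gamma$. The rule stops after at most $C\Lambda(n,\eps)\log^C(n/\eps)\log(1/\gamma)$ extents, and it returns a value in $[V/(1+\eps),V]$.
\end{proposition}

\begin{proof}
We use the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL} for half-lines. They state that, with probability at least $1-\eta$, all $x$ satisfy
\[
|F_N(x)-F(x)|\le2\sqrt{\max\{F(x),F_N(x)\}\,N^{-1}\log(8(2N+1)/\eta)} .
\]
Take $\eta=\gamma/N$ and sum over the dyadic $N$. With probability at least $1-\gamma$ the true law is compatible at every stage, which proves the claim about the output. On this event every compatible law satisfies $|\sqrt{F'}-\sqrt F|\le2r_N$. Apply Lemma~\ref{le:stability} with $\eps_1=\eps/(C\log n)$ for a large $C$. The rule has stopped once $(2r_N)^{-2}\ge\Lambda(n,\eps_1)\log(n/\eps_1)$. Since $\Lambda(n,\eps_1)\le(C\log n)^C\Lambda(n,\eps)$, the stated bound follows.
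\end{proof}

\begin{thebibliography}{99}
\bibitem{AV} Arun I. and M. Venkatapathi, \emph{An algorithm for estimating volumes and other integrals in $n$ dimensions}, arXiv:2007.06808, 2020.
\bibitem{BR} N. Baldin and M. Rei\ss, \emph{Unbiased estimation of the volume of a convex body}, Stochastic Processes and their Applications, 126 (2016); arXiv:1502.05510.
\bibitem{BS} A. Block and A. Shetty, \emph{Partition function estimation under bounded $f$-divergence}, arXiv:2602.23535, 2026.
\bibitem{BBL} S. Boucheron, O. Bousquet, and G. Lugosi, \emph{Theory of classification: a survey of some recent advances}, ESAIM: Probability and Statistics, 9 (2005), pp.~323--375.
\bibitem{CDV} K. Chandrasekaran, D. Dadush, and S. Vempala, \emph{Thin partitions: isoperimetric inequalities and a sampling algorithm for star shaped bodies}, in Proceedings of SODA, 2010.
\bibitem{CD} S. Chatterjee and P. Diaconis, \emph{The sample size required in importance sampling}, Annals of Applied Probability, 28 (2018), pp.~1099--1135.
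\bibitem{CV} B. Cousins and S. Vempala, \emph{Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume}, SIAM Journal on Computing, 47 (2018), pp.~1237--1273.
\bibitem{Donoho} D. L. Donoho, \emph{One-sided inference about functionals of a density}, Annals of Statistics, 16 (1988), pp.~1390--1420.
\bibitem{FC} D. Fok and D. Crevier, \emph{Volume estimation by Monte Carlo methods}, Journal of Statistical Computation and Simulation, 31 (1989), pp.~223--235.
\bibitem{Hall} P. Hall, \emph{On estimating the endpoint of a distribution}, Annals of Statistics, 10 (1982), pp.~556--568.
\bibitem{HVK} P. Hall and I. Van Keilegom, \emph{Nonparametric ``regression'' when errors are positioned at end-points}, Bernoulli, 15 (2009), pp.~614--633.
\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii, \emph{Statistical Estimation: Asymptotic Theory}, Springer, 1981.
\bibitem{LPST} Y. P. Liu, R. Peng, A. Stepin, and C. Tang, \emph{Near-optimal oracle bounds for isotropic rounding}, arXiv:2610.06706, 2026.
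\bibitem{Pitman} E. J. G. Pitman, \emph{The estimation of the location and scale parameters of a continuous population of any given form}, Biometrika, 30 (1939), pp.~391--421.
\bibitem{Tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{PSIS} A. Vehtari, D. Simpson, A. Gelman, Y. Yao, and J. Gabry, \emph{Pareto smoothed importance sampling}, Journal of Machine Learning Research, 25 (2024); arXiv:1507.02646.
\bibitem{VW} S. S. Vempala and A. Wibisono, \emph{The geometry of efficient nonconvex sampling}, arXiv:2603.25622, 2026.
\bibitem{Woodroofe} M. Woodroofe, \emph{Maximum likelihood estimation of a translation parameter of a truncated distribution}, Annals of Mathematical Statistics, 43 (1972), pp.~113--122.
\end{thebibliography}

\end{document}
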